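# WHEN OCCUPANCY MULTIPLICITY IS SMALL BUT AUDITING IS HARD: A NEAR-MAXIMAL COMPUTATIONAL QUERY GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Occupancy Rashomon capacity measures how many distinguishable behaviors the near-optimal policies of an MDP have. When it is constant, constantly many episodes identify the deployed behavior. We prove that efficient auditors cannot approach this guarantee, even in a fully known tabular MDP with two actions and a fixed horizon. For every $\delta>0$, there are such MDPs in which the set of *all* near-optimal policies has capacity $O(1/\delta)$, and $O(\delta^{-3})$ episodes achieve total-variation error $\delta$. Under the randomized exponential time hypothesis, a polynomial-time auditor nevertheless needs $S^{1-o(1)}$ exact queries to achieve error $1-\delta$, where $S$ is the number of states. The exponent is optimal, since $S$ queries read the whole policy. It is also NP-hard to distinguish capacity zero from capacity $S^{1-\beta}$, for every $\beta>0$. The proof turns a uniquely satisfiable formula into an almost-linear-size MDP whose entire near-optimal occupancy polytope lies near a hidden set of constant dimension.

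## 1 INTRODUCTION

Two policies can earn the same return and visit entirely different states. An auditor who knows the environment and can query the deployed policy must find out which behavior it faces. Anonymous (2027) measure this ambiguity by occupancy Rashomon capacity and ask what makes an audit difficult. Their hard instance requires a number of queries exponential in the capacity. Its candidates, however, form a selected finite class, and its horizon is itself exponential in the capacity.

There are two reasons to expect the difficulty to disappear at a fixed horizon when every near-optimal policy is a candidate. First, with constant-factor slack in the radius, classical density estimation needs only a number of episodes linear in the capacity. Second, the near-optimal occupancies form a polytope with an explicit linear description. Planning over this polytope, projecting onto it, and maximizing a likelihood over it are all convex problems.

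Our main result shows that these two facts do not combine into an efficient audit with few queries. On a class of MDPs with constant capacity and constant horizon, an unrestricted auditor needs constantly many queries, while a polynomial-time auditor needs $S^{1-o(1)}$. The efficient auditor may query arbitrary states adaptively, receive exact action distributions, return an infeasible occupancy, and incur error $0.99$. The unrestricted auditor achieves error $0.01$ from ordinary episodes. Thus no function of capacity, horizon, action count, and accuracy bounds the query cost of efficient auditing.

The main work is geometric. Hiding a hard-to-find behavior in an MDP is not enough, because every other policy also contributes to the capacity. We construct an MDP in which each of the exponentially many other policies looks like a mixture of the hidden behavior and known noise, with only constantly many mixture weights. The optimal exponent requires this MDP to have almost linear size. Section 4 states the results, Section 5 derives them from the geometric theorem, and Section 6 explains the construction. The appendices prove that theorem.

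## 2 RELATED WORK

Rashomon capacity was introduced for classifiers by Hsu & Calmon (2022). Its occupancy version and the auditing problem appear in Shihab et al. (2026) and Anonymous (2027). Their lower bounds are information-theoretic, and they leave the cost of generating an occupancy cover as a separate problem. The statistical limits of the related problem of tabular imitation were studied by Rajaraman et al. (2020).

Tradeoffs between samples and time go back to Decatur et al. (2000). The closest result is due to Blanc et al. (2025), who use worst-case assumptions to separate constant from polynomial sample complexity in PAC learning. We borrow their strategy of encoding an NP witness and enumerating the responses to a learner. Their concept class is defined through satisfying assignments, so the hard constraint is imposed on the candidates. Our candidates are all near-optimal policies of the input MDP. For convex models, Neykov (2025, Appendix G) gives a gap in Gaussian mean estimation over a semidefinite-representable body, conditional on the low-degree conjecture. Our gap concerns occupancy polytopes, rests on a worst-case assumption, and has the largest possible exponent.

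Short probabilistically checkable proofs (PCPs) with small error are known (Moshkovitz & Raz, 2010; Bafna et al., 2024; Hopkins & Ray, 2026). Their soundness statements concern unsatisfiable formulas, whereas we must describe every strategy on a satisfiable one. Paradise (2020) provides canonical proofs of polynomial length, and we use that theorem on small local circuits. We also use a variant of Golowich's (2023) low-rank complex, the transitivity argument of Raz & Safra (1997) with restricted directions (Moshkovitz & Raz, 2008; Chiesa et al., 2017), and the direct-product argument of Goldreich et al. (1995). Repeating tests along a sparse structure follows Dinur & Meir (2011) and Bafna et al. (2024).

## 3 OCCUPANCY AUDITING AND THE COMPLETE RASHOMON SET

An MDP $\mathcal M$ has $S$ states, rewards in $[0,1]$, discount $\gamma$, and horizon $H=(1-\gamma)^{-1}$. Its transitions, rewards, and initial distribution are given as rational tables. The occupancy of a stationary policy is

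$$d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits^\pi(s_t=s,\ a_t=a).$$

Its value $V^\pi$ is the mean reward under $d^\pi$, and $V^\star=\max_\pi V^\pi$. A policy is $\varepsilon$-optimal if $V^\pi\ge V^\star-\varepsilon$.

**Definition 1** (Capacity of the complete Rashomon set). *$\mathrm{Cap}(\varepsilon,r)$ is the base-two logarithm of the least number of closed total-variation balls of radius $r$ that cover the occupancies of all $\varepsilon$-optimal policies.*

At $r=1/H$ this is the capacity of Anonymous (2027), with every stationary policy in the deployment class.

**Definition 2** (Auditor). *An auditor receives $\mathcal M$ and access to an unknown $\varepsilon$-optimal policy $\pi$. It achieves error $r$ if, for every such policy, it outputs a distribution $\widehat d$ with $\mathrm{TV}(\widehat d,d^\pi)\le r$ with probability at least $2/3$.*

An exact query returns $\pi(\cdot\mid s)$ at a chosen state. An episode runs $\pi$ from the initial distribution and stops after each step with probability $1/H$. It can be simulated with $H$ queries in expectation.

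**Lemma 3** (Capacity bounds the information cost). *If $\mathrm{Cap}(\varepsilon,r)\le C$, an auditor with unlimited computation achieves error $4r$ from $O((C+1)/r^2)$ episodes.*

This is classical. The last state-action pair of an episode has law $d^\pi$. From $t$ such samples, the minimum-distance estimate over the cover centers has error at most $3r+O(\sqrt{(C+1)/t})$ with probability at least $2/3$ (Yatracos, 1985; Devroye & Lugosi, 2001).

The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3SAT on $n$ variables in time $O(2^{cn})$. By sparsification, it also excludes time $2^{o(n)}$ when $n$ counts clauses (Impagliazzo et al., 2001).

## 4 EXACT QUERIES: THE GAP AT CONSTANT CAPACITY

**Theorem 4** (Near-maximal query gap). *Let $1/\delta\ge2$ be an integer. There is $H_0(\delta)$ such that the following holds for every fixed integer $H\ge H_0$ and every $\varepsilon\in[0,\delta/20]$. Consider the class of two-action MDPs with horizon $H$ and*

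$$\mathrm{Cap}(\varepsilon,\delta/4)\le160/\delta.$$

*(a) With unlimited computation, $O(\delta^{-3})$ episodes achieve error $\delta$.*

*(b) In polynomial time, $S$ exact queries or $O(S/\delta^2)$ episodes achieve error $\delta$.*

*(c) Under rETH, for every $\beta\in(0,1)$, no auditor achieves error $1-\delta$ using at most $S^{1-\beta}$ exact queries and time $2^{S^{1-\beta}}\mathrm{poly}(|\mathcal M|)$.*

*(d) Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time auditor achieves error $1-\delta$ using $O(\log S)$ exact queries.*

*Parts (c) and (d) hold even if the deployed policy is promised to be deterministic and exactly optimal.*

The lower bounds use only the total number of bits the auditor receives about the policy. They therefore cover episodes, resets, and even a short message composed by a cooperating deployer. They also apply to imitation with known dynamics: a policy whose value is within $r$ of the expert's for every reward function has an occupancy within $r$ of the expert's.

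The gap persists when resolution is tied to the horizon.

**Corollary 5** (Resolution $1/H$). *For every integer $L\ge1$ there are constants $H$ and $C$ with the following property. On two-action MDPs with horizon $H$ and $\mathrm{Cap}(0,1/(4H))\le C$, constantly many episodes achieve error $1/H$, while the lower bounds (c) and (d) hold for error $L/H$.*

Capacity itself admits no useful efficient approximation.

**Corollary 6** (Inapproximability of capacity). *For all $\delta\in(0,1/10)$ and $\beta\in(0,1)$, there is a fixed horizon at which it is NP-hard to distinguish two-action MDPs with $\mathrm{Cap}(0,\delta)=0$ from those with $\mathrm{Cap}(0,1/10)\ge S^{1-\beta}$.*

## 5 A THIN POLYTOPE THAT HIDES A WITNESS

A *channel* has a finite context set $\Xi$, an answer set $\{0,1\}^B$, and a finite outcome set $\mathcal Z$. Each context and answer determine a distribution on $\mathcal Z$. A *strategy* assigns a distribution of answers to each context. Let $\mathcal K$ be the polytope of outcome laws of all strategies when the context is uniform.

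**Theorem 7** (Hidden low-dimensional channel). *For all integers $Q\ge2$ and $1/\delta_0\ge1$ there is $B$ with the following property. For every $\beta>0$, a polynomial-time algorithm maps each 3CNF $\Phi$ with sufficiently many clauses $n$ to a channel with $|\Xi|+|\mathcal Z|\le n^{1+\beta}$ and a law $\bar p\in\mathcal K$, such that:*

*(i) If $\Phi$ is unsatisfiable, every $p\in\mathcal K$ has $\mathrm{TV}(p,\bar p)\le\delta_0$.*

*(ii) If $\Phi$ is satisfiable, some deterministic strategy has a law $p^\star$ with $p^\star(z)\in\{0,Q\bar p(z)\}$ for every $z$.*

*(iii) If $\Phi$ has exactly one satisfying assignment, $2^{8/\delta_0}$ balls of radius $2\delta_0$ cover $\mathcal K$.*

The answer length does not depend on $\beta$. This allows one horizon to serve every exponent in Theorem 4.

*Proof of Theorem 4.* Part (a) is Lemma 3. For (b), either read the policy and solve the linear flow equations, or return the empirical law of the episodes' last pairs.

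For the lower bounds, apply Theorem 7 with $\delta_0=\delta/20$ and $Q=\delta_0^{-2}$, and set $H_0=B/\delta_0$. The MDP starts at a uniform context. Its first $B$ actions descend a binary tree and spell out an answer. It then moves to an outcome drawn from the channel, and outcomes are absorbing. Action $1$ at an outcome earns zero, and every other state-action pair earns one. Thus $V^\star=1$ and $S=O(n^{1+\beta})$.

Identify a law on $\mathcal Z$ with the same law on $\mathcal Z\times\{0\}$. A policy with outcome law $p\in\mathcal K$ has $d^\pi(z,0)\le p(z)$ for every $z$. If it is $\varepsilon$-optimal, then

$$\mathrm{TV}(d^\pi,p)=1-\sum_z d^\pi(z,0)\le B/H+\varepsilon\le\delta_0+\varepsilon.\tag{1}$$

When $\Phi$ is uniquely satisfiable, (iii) and Equation 1 give a cover by $2^{160/\delta}$ balls of radius $4\delta_0\le\delta/4$. The MDP then belongs to the stated class.

Suppose an auditor achieves error $1-\delta$ with $t$ queries. Draw its random coins and run it on all $2^t$ sequences of deterministic responses, enforcing its time and query limits. For each distribution $\widehat d$ that it outputs, form

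$$E=\{z:\widehat d(z,0)\ge\bar p(z)/\delta_0\}.$$

Accept $\Phi$ if some run gives

$$\max_{p\in\mathcal K}p(E)>\bar p(E)+\delta_0.\tag{2}$$

The maximum is computed by choosing the best answer at each context. By (i), an unsatisfiable formula is never accepted.

Let $\Phi$ be uniquely satisfiable. The strategy in (ii), followed by action $0$ forever, defines a deterministic optimal policy. One enumerated sequence consists of its true responses. With probability at least $2/3$, that run has $\mathrm{TV}(\widehat d,p^\star)\le1-19\delta_0$, and so

$$\sum_z\min\{\widehat d(z,0),p^\star(z)\}\ge19\delta_0.$$

The support of $p^\star$ has $\bar p$-mass $\delta_0^2$, so outcomes outside $E$ contribute at most $\delta_0$ to this sum. Hence $p^\star(E)\ge18\delta_0$. Since $\bar p(E)\le\delta_0$, Equation 2 holds.

This separates uniquely satisfiable from unsatisfiable formulas with one-sided error. It takes time $2^{O(n^{1-\beta^2})}$ for the auditor in (c), and polynomial time for the auditor in (d).

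The isolation reduction of Valiant & Vazirani (1986) preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with probability $\Omega(1/n)$. With affine Toeplitz hashing, its output has $n\log^{O(1)}n$ clauses. Indeed, the hash has circuits of that size by fast polynomial multiplication, and encoding gates by clauses preserves the number of solutions. Repeating $O(n)$ times contradicts rETH in case (c) and puts 3SAT in $\mathsf{RP}$ in case (d). □

*Proof of Corollary 5.* Take $\delta=1/(4L)$, an integer $H\ge\max\{H_0,1/\delta\}$, and $\lambda=1/(\delta H)$. Modify each MDP of Theorem 4 to start, with probability $1-\lambda$, at a new absorbing state where only action $0$ is rewarded. Distances between optimal occupancies shrink by the factor $\lambda$, so $\mathrm{Cap}(0,1/(4H))\le160/\delta$. Lemma 3 gives the upper bound.

Given an estimate with error $L/H=\lambda/4$, discard the new state and divide by $\lambda$. The result is within $\ell_1$ distance $1/2$ of the original occupancy. After normalization its TV error is at most $1/2\le1-\delta$, so Theorem 4 applies. □

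*Proof of Corollary 6.* We may decrease $\delta$ so that $1/\delta$ is an integer. Start uniformly in one of $t$ disjoint copies of the MDP in the proof of Theorem 4. If $\Phi$ is unsatisfiable, (i) and Equation 1 put all optimal occupancies in one ball of radius $2\delta_0$.

Otherwise each copy has two optimal occupancies at distance at least $1-1/Q-2\delta_0>0.9$. Choose between them according to a binary code with $2^{\Omega(t)}$ words and relative distance $1/4$. The resulting occupancies are pairwise more than $1/5$ apart, so $\mathrm{Cap}(0,1/10)=\Omega(t)$. Take $t$ to be a sufficiently large power of the size of one copy. □

## 6 WHY DO ALL POLICIES STAY CLOSE TO A SMALL SET?

A satisfying assignment determines a long *honest* proof. A context specifies $k$ local tests of that proof, and an answer lists bits that pass them. The outcome contains a few of the tested positions and a random hash of the answers at those positions. If these answers cannot be predicted from the positions, the hash is nearly uniform and the outcome resembles $\bar p$.

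The first task is to show that predictable answers are almost honest. Appendix A encodes the formula by polynomials on a matrix space and gives each point a long label. Short lists of labels can satisfy a constant fraction of the constraints only through honest labels. Appendix B places the $k$ tests so that there are few contexts, yet disjoint groups of tests are nearly independent, even given one more point.

Appendix C combines these properties. A predictable answer can be approximately reconstructed from a few of its own bits, in two disjoint ways. Two nearly independent reconstructions can agree on a long label only if that label belongs to a short list. The labels must therefore be honest.

The second task concerns answers that are almost, but not entirely, honest. If the outcome displays $\ell$ positions, a strategy can corrupt an arbitrary set of density about $1/\ell$. Different sets can give well-separated laws, which would make the capacity large. Appendix D therefore draws $\ell$ from many widely spaced scales. For any answer, at all scales but one, the displayed bits are either unpredictable or almost surely honest. One mixture weight per scale then describes the outcome law.

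## 7 DISCUSSION AND CONCLUSION

Small occupancy capacity guarantees that a short audit exists. Theorem 4 shows that an efficient auditor may still need nearly as many queries as there are states, even when the environment is known and planning in it is immediate. The obstacle is finding the cover, since an auditor handed its centers could run Lemma 3 efficiently. Some complexity assumption is necessary: if $\mathsf P=\mathsf{NP}$, greedy packing finds a constant-size cover at twice the radius.

The result is worst-case and asymptotic. Its constants are very large, and it does not show that trained policies or standard environments exhibit the gap. It remains open which structural conditions on an MDP permit efficient audits with query cost polynomial in capacity.

## A POLYNOMIAL LABELS ON A MATRIX SPACE

Fix integers $k\ge1$ and $m\ge2^{K+1}$, where $K=2k$, and put $T=2^{K-1}$. For a formula with $n$ clauses, let $h=3\lceil n^{1/m^2}\rceil$ and let $q$ be the least power of two with $q\ge h\log_2h$. Write $\mathbb F=\mathbb F_q$ and $X=\mathbb F^{m\times m}$.

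Asymptotic notation refers to $n\to\infty$ with $k,m$ fixed, uniformly over formulas and over the functions and lists being quantified. Degree means total degree. We repeatedly use the Schwartz–Zippel bound: distinct polynomial maps of degree at most $D$ agree on at most a $D/q$ fraction of an affine space. For $D=O(h)$ this fraction is $o(1)$.

### A.1 Encoding the formula

The encoding uses routing, as in Polishchuk & Spielman (1994), and interpolation operators, as in Shen (1992).

**Lemma 8** (Local equations). *There are $\nu=O(1)$, $D=O(h)$, and $O(1)$ efficiently constructible equations in an unknown map $P:X\to\mathbb F^\nu$ such that:*

1. *At each $x$, the equations have size $O(h)$ and involve only values of $P$ on axis-parallel lines through $x$.*
2. *The maps satisfying them at every $x$ have degree at most $D$ and correspond bijectively to the satisfying assignments of $\Phi$.*
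3. *If $P$ has degree $O(h)$, the residual of each equation is a polynomial in $x$ of degree $O(h)$.*

*Proof.* Assume every variable occurs and every clause has three literals, allowing repetitions. Fix $\mathbb G\subseteq\mathbb F$ of size $h$. Cut the lines of the grid $\mathbb G^{m^2}$ in the first direction into triples, and place each clause in its own triple. Let the permutation $\psi$ cycle through the occurrences of each variable and fix unused cells. Every permutation of this grid is an efficiently computable product of $2m^2-1$ permutations, each changing only one fixed coordinate (Beneš, 1965).

An *axis operator* has the form

$$(\mathsf Lf)(x)=\sum_{t\in\mathbb G}c_t(x)f(x^{i\leftarrow t}),$$

where $x^{i\leftarrow t}$ is $x$ with coordinate $i$ set to $t$, and each $c_t$ has individual degrees below $h$. It raises degree by $O(h)$. Composition with any grid map that changes only coordinate $i$ is realized on the grid by an axis operator. Let $\mathsf P$ be a product of axis operators realizing $\psi$, and let $\mathsf N$ realize the rotation of each triple. Lagrange interpolation from $\mathbb G$ in coordinate $i$ is another axis operator, $\mathsf E_i$.

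Let $\iota$ interpolate the indicator of used cells. Let $s$ interpolate the bit that makes each cell's literal true, with zero on unused cells. For $w:X\to\mathbb F$, put

$$\Theta_1=w(w-\iota),\qquad\Theta_2=\mathsf Pw-w,\qquad\Theta_3=\iota\cdot(w-s)\cdot\mathsf N(w-s)\cdot\mathsf N^2(w-s).$$

Require $\mathsf E_iw=w$ for all $i$, and $\mathsf E_1\cdots\mathsf E_{m^2}\Theta_j=0$ for $j=1,2,3$. The first requirement says that $w$ is the interpolant of its grid values. The second says that every $\Theta_j$ vanishes on the grid. Equivalently, the grid values encode a satisfying assignment and vanish on unused cells.

Let $P$ consist of $w$ and one coordinate for each intermediate result, and add the equations defining those results. These coordinates are determined by $w$. Each equation involves one axis operator or one product of constantly many terms, which gives all three properties. □

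### A.2 Gluing along flats

A *$j$-flat* is a translate of the space of matrices whose columns lie in a given $j$-dimensional subspace of $\mathbb F^m$. For a partial map $f:X\to\mathbb F^\nu$, let $\mathrm{agr}_{D'}(f,F)$ be the largest fraction of a flat $F$ on which $f$ equals a polynomial map of degree at most $D'$.

**Lemma 9** (One-step gluing). *Fix $\epsilon>0$ and put $\tau=\epsilon^3/10$. Let $2\le j<m$ and $D'=O(h)$. If $\mathrm{agr}_{D'}(f,F)$ averages at least $\epsilon$ over the $j$-flats in a $(j+1)$-flat $G$, then $\mathrm{agr}_{2D'}(f,G)\ge\tau^3/2$ for large $n$.*

*Proof.* Put $\eta=D'/q=o(1)$. All set sizes in this proof are densities. Identify $G$ with $Y^{j+1}$, where $Y=\mathbb F^m$. Its $j$-flats are the sets $\{z:\sum_i\lambda_iz_i=y\}$ with $\lambda\ne0$. Fix a best polynomial on each.

For a uniform $z$ and three independent directions $\lambda$, Jensen's inequality shows that all three polynomials through $z$ equal $f(z)$ with probability at least $\epsilon^3$. The directions are linearly independent with probability $1-o(1)$. Some linearly independent triple therefore has probability at least $5\tau$. Change coordinates so that these are the first three coordinate directions.

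Form a tripartite graph on three copies of $Y$. Vertex $y$ of part $i$ carries the polynomial $P_{i,y}$ on $\{z_i=y\}$. Vertices in different parts are adjacent if their polynomials coincide on the intersection of their flats. A common neighbor forces two polynomials to agree on its slice of that intersection. Hence

$$\text{a nonadjacent pair has at most }\eta\text{ common neighbors in the third part.}\tag{3}$$

Call $z$ good if its three polynomials equal $f(z)$ and its vertices form a triangle. Good points have density at least $5\tau-3\eta\ge4\tau$. Repeatedly delete any vertex whose flat has less than a $\tau$ fraction of remaining good points, together with those points. This removes at most $3\tau$ of the points. Each part thus retains at least $\tau$ of its vertices. Every remaining vertex agrees with $f$ on at least $\tau$ of its flat and has at least $\tau$ remaining neighbors in each other part. Work with remaining vertices from now on.

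By Equation 3, some vertex in part three has neighborhoods $N_1,N_2$ with at most $\eta/\tau$ nonadjacent pairs between them. Let $N_2'$ consist of the members of $N_2$ with at most $\sqrt\eta$ non-neighbors in $N_1$. Its density is at least $\tau-\sqrt\eta/\tau>\eta$.

There are at least $\tau^2$ edges from $N_1$ to part three. So the set $N_3$ of vertices there with at least $\tau^2/2$ neighbors in $N_1$ has density at least $\tau^2/2$. Every pair in $N_2'\times N_3$ has at least $\tau^2/2-\sqrt\eta>\eta$ common neighbors and is therefore adjacent.

Evaluation on $N_2'$ is injective on polynomials of degree at most $D'$ on $Y$. A left inverse gives polynomials $L_y$ of degree at most $D'$ with $R=\sum_{y\in N_2'}R(y)L_y$ for every such polynomial $R$. Define

$$P(z)=\sum_{y\in N_2'}L_y(z_2)\,P_{2,y}(z_1,y,z_3,\ldots,z_{j+1}).$$

This map has degree at most $2D'$. For $z_3\in N_3$, adjacency lets us replace each $P_{2,y}$ by $P_{3,z_3}$, so $P(z)=P_{3,z_3}(z)$. Thus $P$ agrees with $f$ on at least $\tau^3/2$ of $G$. □

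### A.3 Soundness against short lists

Let $\mathcal B(x)=\{z:\mathrm{rank}(z-x)\le T\}$. This ball contains the axis-parallel lines through $x$. The *label set* $A_x$ consists of the restrictions to $\mathcal B(x)$ of maps of degree at most $D$ that satisfy the equations at $x$. An *edge* is an ordered pair $(x,x')$ with $\mathrm{rank}(x'-x)=T$. Labels $(a,a')\in A_x\times A_{x'}$ *satisfy* it if $a(x)=a'(x)$ and $a(x')=a'(x')$.

If $\Phi$ is satisfiable, fix a solution from Lemma 8 and call its restrictions *honest*. Otherwise no label is honest.

**Proposition 10** (Short lists succeed only through honest labels). *Suppose $\Phi$ has at most one satisfying assignment, and let $\Lambda_x\subseteq A_x$ have size $O(1)$. Only an $o(1)$ fraction of edges $(x,x')$ are satisfied by a pair in $\Lambda_x\times\Lambda_{x'}$ containing a non-honest label.*

*Proof.* By symmetry and a union bound over list indices, it suffices to show that $\Pr[a_x(x')=f(x')]=o(1)$ on a uniform edge, for every map $f$ and every partial choice of non-honest labels $a_x$. Suppose the probability is at least a constant $\epsilon$.

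Two independent points in a uniform $T$-flat have a law within $o(1)$ of a uniform edge, and the flat lies in the ball of either point. Thus every partial map $f'$ satisfies

$$\Pr[a_x(x')=f'(x')]\le\mathbb E_F\,\mathrm{agr}_D(f',F)+o(1).\tag{4}$$

If agreement averages at least $c$ over $j$-flats, it averages at least $c/2$ inside at least a $c/2$ fraction of the $(j+1)$-flats. Iterating Lemma 9 gives a constant $\epsilon'>0$ such that $\mathbb E_F\,\mathrm{agr}_D(f',F)\ge\epsilon/3$ implies $\mathrm{agr}_{2^mD}(f',X)\ge\epsilon'$.

While some map of degree at most $2^mD$ agrees with the remaining part of $f$ on an $\epsilon'$ fraction of $X$, record it and erase those points. At most $1/\epsilon'$ maps are recorded. By Equation 4, the remainder contributes at most $\epsilon/2$. Some recorded $P$ therefore has $\Pr[a_x(x')=P(x')]\ge\epsilon\epsilon'/2$.

Parametrize $\mathcal B(x)$ by $x+UV^\top$ with $U,V\in\mathbb F^{m\times T}$. Uniform $U,V$ give a uniform neighbor of $x$, up to $o(1)$. If $a_x\ne P|_{\mathcal B(x)}$, their difference is a nonzero polynomial map of degree $O(h)$ in $(U,V)$, so they agree at an $o(1)$ fraction of neighbors. Hence $a_x=P|_{\mathcal B(x)}$ for a constant fraction of points $x$.

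At those points $P$ satisfies the equations. By Lemma 8(3) it satisfies them everywhere. Those labels $a_x$ are then honest, a contradiction. □

## B SPARSE TUPLES THAT ARE NEARLY INDEPENDENT

The following distribution is a variant of the faces in Golowich (2023). We prove the required expansion directly. Choose $x_0\in X$ uniformly. Independently choose two uniform linearly independent families $(\mathbf u_R)_{R\subseteq[K]}$ and $(\mathbf v_R)_{R\subseteq[K]}$ in $\mathbb F^m$. Call this data a *cell*, and set

$$x_i=x_0+\sum_{R\ni i}\mathbf u_R\mathbf v_R^\top,\qquad i\in[K].$$

In characteristic two, $x_j-x_i$ is the sum over the $T$ sets containing exactly one of $i,j$. So $(x_i,x_j)$ is a uniform edge for $i\ne j$.

**Lemma 11** (Near independence). *Let $I,J\subseteq[K]$ be disjoint, and let $f,f'$ be real functions of $x_I,x_J$, respectively.*

*(a) Given any value of $x_i$, where $i\notin I\cup J$, we have $|\mathrm{Cov}(f,f')|\le o(1)\sqrt{\mathrm{Var}f\,\mathrm{Var}f'}$.*

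*(b) If $|f|,|f'|\le1$, their unconditional covariance is $o(1)$.*

*Proof.* Assume $I,J$ are nonempty. For (a), note that $x_i$ is independent of the vectors. The *$I$-type* of $R$ is $(|R\cap\{i,j\}|\bmod2)_{j\in I}$. Let $Z_I$ list, for each nonzero type, the sum of $\mathbf u_R\mathbf v_R^\top$ over that type. Define $Z_J$ likewise. Given $x_i$, these lists determine $x_I$ and $x_J$. Every combination of an $I$-type and a $J$-type occurs for some $R$.

Consider the chain that alternately samples $Z_J$ given $Z_I$ and $Z_I$ given $Z_J$. The second eigenvalue of its round trip is the squared maximal correlation of $Z_I$ and $Z_J$. It suffices to show that, from any start $Z^0$, the law after $2^K$ round trips is within $o(1)$ of stationary in TV.

Let $C^0$ be the joint column span of $Z^0$. Let $C,C'$ be the joint column spans before and after one step, say from $Z_I$ to $Z_J$. Given $Z_I$, the vectors $\mathbf u_R$ of each nonzero type form a uniform ordered basis of the column space of their sum. Those of type zero are uniform subject to linear independence. Since $m\ge2^{K+1}$, they are independent modulo $C+C^0$ with probability $1-O(1/q)$. On that event $C'\cap C^0\subseteq C\cap C^0$.

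If $C\cap C^0\ne0$, fix a nonzero vector in it. This vector has a nonzero component in the column space of some nonzero $I$-type. Choose $R$ with that $I$-type and with $J$-type zero. The vector's coefficient on $\mathbf u_R$ is nonzero with probability at least $1-1/q$, in which case it lies outside $C'$. Thus, with probability $1-O(1/q)$ per step, the intersection shrinks until it is zero and then stays zero. The same holds for row spans.

After $2^K$ round trips, the chain therefore lies with probability $1-o(1)$ in the set $\mathcal O$ of lists whose row and column spans meet those of $Z^0$ trivially. The stationary law also gives $\mathcal O$ mass $1-o(1)$. Both laws are invariant under the stabilizer of $Z^0$ in $\mathrm{GL}_m\times\mathrm{GL}_m$. This stabilizer is transitive on $\mathcal O$: factor the matrices into rank-one terms, and map one independent family of factors to the other while fixing the factors of $Z^0$. Both laws are thus uniform conditional on $\mathcal O$, which proves (a).

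For (b), choose $i\in I$ and $j\in J$. Applying (a) given $x_i$, and then given $x_j$, replaces $f,f'$ by $\mathbb E[f\mid x_i]$ and $\mathbb E[f'\mid x_j]$ at cost $o(1)$. It remains to bound the nontrivial eigenvalues of the edge graph, which is a Cayley graph on $X$. A uniform rank-$T$ matrix is within $o(1)$ in law of a sum of $T$ independent products $\mathbf u\mathbf v^\top$ of uniform vectors. Under that sum, the additive character indexed by $W\ne0$ has mean $q^{-T\,\mathrm{rank}W}=o(1)$. □

## C FROM LONG LABELS TO SHORT ANSWERS

### C.1 Canonical local proofs

We use the main theorem of Paradise (2020) for circuit satisfiability. Distances are relative Hamming distances.

**Theorem 12** (Smooth strong canonical PCP of proximity; Paradise, 2020). *There are a constant $\alpha\in(0,1]$ and a polynomial-time nonadaptive verifier with the following properties. Given a circuit $\Gamma$, it uses $O(\log|\Gamma|)$ random bits and reads $O(1)$ bits from an input oracle $w$ and a proof oracle $\Pi$. Within each oracle, all locations are read with equal probability. Every satisfying input $w'$ has a canonical proof $\Pi(w')$, and this pair is always accepted. An arbitrary pair is rejected with probability at least*

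$$\alpha\min_{w':\,\Gamma(w')=1}\max\{\mathrm{dist}(w,w'),\ \mathrm{dist}(\Pi,\Pi(w'))\},$$

*where an empty minimum equals one.*

Encode tables $\mathcal B(x)\to\mathbb F^\nu$ by an explicit binary linear code of polynomial length and relative distance at least $1/4$. For each edge $e$, let $\Gamma_e$ accept exactly the concatenated encodings of label pairs satisfying $e$. A ball has at most $q^{2Tm}$ points. Being the restriction of a map of degree at most $D$ is a linear condition, computable in time $\mathrm{poly}(n)$. So for large $n$, the circuit $\Gamma_e$ has size at most $q^{c_0Tm}$ with $c_0$ absolute.

Create a block of *positions* for each point, and a proof block for each edge. The *test* of $e=(x,x')$ runs the verifier for $\Gamma_e$, using the blocks of $x,x'$ as input and the block of $e$ as proof. It also reads one uniform input bit and ignores it. Let $\kappa$, an absolute constant, be the total number of reads. Pad the randomness so that all tests use a uniform $\rho$ from one set $\Omega$, with $|\Omega|\le q^{c_1Tm}$ and $c_1$ absolute. Write $y(e,\rho,s)$ for the position of read $s\in[\kappa]$.

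An *assignment* $\sigma$ gives a bit to every position. Let $\mathrm{rej}_e(\sigma)$ be its rejection probability at $e$, and put

$$\Delta_e(\sigma,\sigma')=\Pr_{\rho,s}\big[\sigma(y(e,\rho,s))\ne\sigma'(y(e,\rho,s))\big].$$

Let $\mathrm{Dec}_x(\sigma)$ be the table whose encoding is nearest to block $x$, with fixed tie-breaking. The honest labels and their canonical proofs form an assignment $\sigma^\star$. If $\Phi$ is unsatisfiable, let $\sigma^\star$ instead take a third symbol everywhere, so that every bit differs from it.

A pair $(\sigma,\sigma')$ *forges* $e$ if both assignments decode to the same tables at its endpoints, these tables are labels satisfying $e$, and at least one is not honest.

**Lemma 13** (Local forgery). *Let $\epsilon\in(0,1]$ and $\eta=\alpha\epsilon/(40\kappa)$. If $\mathrm{rej}_e(\sigma)+\Delta_e(\sigma,\sigma')\le\eta$ and $\Delta_e(\sigma,\sigma^\star)\ge\epsilon/2$, then $(\sigma,\sigma')$ forges $e$.*

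*Proof.* By Theorem 12, $\sigma$ is within $\epsilon/(40\kappa)$, on both oracles, of a satisfying pair and its canonical proof. The extra read shows that $\sigma,\sigma'$ differ on at most $\kappa\eta\le1/40$ of the input oracle. On each endpoint block, both assignments are thus within $1/10<1/8$ of the same codeword, and both decode to this pair. If both labels were honest, smoothness and a union bound would give $\Delta_e(\sigma,\sigma^\star)\le\epsilon/40$. □

### C.2 Reconstruction from a few examples

The next lemma is a form of the direct-product argument of Goldreich et al. (1995).

**Lemma 14** (Reconstruction). *For $\zeta,\tau\in(0,1)$ there are $\ell,t$ with the following property. Given a finite set $\mathcal Y$ and $g:\mathcal Y^\ell\to\{0,1\}^\ell$, one can associate a function $\sigma:\mathcal Y\to\{0,1\}$ with each index in $[\ell]$ and sequence of $t$ examples in $\mathcal Y\times\{0,1\}$. Whenever a distribution $\mu$ on examples satisfies*

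$$\Pr_{\mu^{\otimes\ell}}[g(y_1,\ldots,y_\ell)=(b_1,\ldots,b_\ell)]\ge\zeta,$$

*some index and sequence from the support of $\mu$ give $\Pr_\mu[\sigma(y)\ne b]\le\tau$.*

*Proof.* Choose $\ell,t'$ so that $4(1-\zeta^{1/\ell})+4/(t'\zeta^2)\le\tau$, and put $t=\ell t'$. Given an index $i$, read from the examples one prefix of length $i-1$ and $t'$ suffixes of length $\ell-i$. To compute $\sigma(y)$, evaluate $g$ on the prefix, $y$, and each suffix. Take the majority of the $i$th output bits among the evaluations that label their suffix correctly, breaking ties by zero.

Let $\phi_i$ be the probability that $g$ is correct in coordinates $i,\ldots,\ell$, maximized over fixed prefixes from the support. Then $\zeta\le\phi_1\le\cdots\le\phi_{\ell+1}=1$, so some $i$ has $\phi_i\ge\zeta^{1/\ell}\phi_{i+1}$. Fix its maximizing prefix.

Let $f(y,b)$ be the probability that a random suffix is labelled correctly and votes for $b$. On the support, $f(y,0)+f(y,1)\le\phi_{i+1}$, while $\mathbb E_\mu f(y,b)=\phi_i$. By Markov's inequality, $f(y,b)\ge3\phi_{i+1}/4$ except with probability $4(1-\zeta^{1/\ell})$. In that case $f(y,b)-f(y,1-b)\ge\zeta/2$. Chebyshev's inequality then bounds the error of a vote over $t'$ random suffixes by $4/(t'\zeta^2)$. Some fixed suffixes therefore achieve error at most $\tau$. □

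### C.3 Predictable answers are almost honest

A *context* $\xi$ consists of a cell and independent uniform $\rho_1,\ldots,\rho_k\in\Omega$. Its $i$th test uses the edge $e_i=(x_{2i-1},x_{2i})$ and randomness $\rho_i$. A *slot* $\omega=(i,s)\in[k]\times[\kappa]$ has position $y_\xi(\omega)=y(e_i,\rho_i,s)$. An *answer* $c$ gives a bit to each slot. It is *valid* if all $k$ tests accept these bits. Put

$$\mathrm{err}_\xi(c,\sigma)=\Pr_\omega[c(\omega)\ne\sigma(y_\xi(\omega))].$$

Drawing $\ell$ independent uniform slots produces a *view* $v=(y_\xi(\omega_l))_{l\le\ell}$ and a string $b=(c(\omega_l))_{l\le\ell}$.

**Proposition 15** (Unpredictability). *For $\epsilon,\zeta\in(0,1]$ there are $\ell,k_0$ such that the following holds for all $k\ge k_0$, all $m\ge2^{2k+1}$, and large $n$. Suppose $\Phi$ has at most one satisfying assignment, and let $g$ map $\ell$-tuples of positions to $\{0,1\}^\ell$. At most a $\zeta$ fraction of contexts admit a valid answer $c$ with*

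$$\mathrm{err}_\xi(c,\sigma^\star)\ge\epsilon\qquad\text{and}\qquad\Pr[g(v)=b\mid\xi,c]\ge\zeta.\tag{5}$$

*Proof.* Take $\eta$ from Lemma 13 and set $\tau=\epsilon\eta/(8(\kappa+4))$. Take $\ell,t$ from Lemma 14 for $(\zeta/2,\tau)$. Choose $k_0$ so that every $k\ge k_0$ satisfies

$$\frac{\ell t}{k}\le\frac\zeta2,\qquad\frac tk\le\min\Big\{\tau,\frac\epsilon{16}\Big\},\qquad\ell^2(2\kappa k)^{2t}e^{-\epsilon^2\eta^2k/72}\le\frac\zeta2.\tag{6}$$

An *advice string* consists of an index in $[\ell]$, a sequence of $t$ slots, and $t$ bits. There are $\ell(2\kappa k)^t$ such strings. Given a context, each defines an assignment through Lemma 14. That assignment depends on the context only through the pairs $(e_i,\rho_i)$ of the tests named by its slots.

*Two disjoint reconstructions.* Suppose $\xi$ and a valid $c$ satisfy Equation 5. Apply Lemma 14 to the law of $(y_\xi(\omega),c(\omega))$. We obtain advice naming a set $J$ of at most $t$ tests, whose assignment $\sigma$ has $\mathrm{err}_\xi(c,\sigma)\le\tau$. Restrict the slots to tests outside $J$. The success probability of $g$ remains at least $\zeta-\ell t/k\ge\zeta/2$. A second application gives advice naming a disjoint set $J'$, whose assignment $\sigma'$ has $\mathrm{err}_\xi(c,\sigma')\le\tau+t/k\le2\tau$.

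For each test, define

$$Y_i=\Pr_s[\sigma\ne\sigma^\star]-\frac1\eta\Big(\mathbf 1[\text{test }i\text{ rejects }\sigma]+\Pr_s[\sigma\ne\sigma']\Big),$$

where assignments are compared at $y_\xi(i,s)$. Since $c$ is valid, at most a $\kappa\tau$ fraction of tests reject $\sigma$. The average of the $Y_i$ is thus at least $\epsilon-\tau-(\kappa+3)\tau/\eta\ge7\epsilon/8$. As $Y_i\le1$,

$$\sum_{i\notin J\cup J'}Y_i\ge3\epsilon k/4.\tag{7}$$

Now fix any two advice strings naming disjoint sets $J,J'$. We bound the probability of Equation 7 over the context.

*Without a forgery, Equation 7 is unlikely.* Condition on the cell and on $\rho_i$ for $i\in J\cup J'$. This fixes $\sigma,\sigma'$. The remaining $Y_i$ are independent, lie in an interval of length $3/\eta$, and have means

$$\Delta_{e_i}(\sigma,\sigma^\star)-\big(\mathrm{rej}_{e_i}(\sigma)+\Delta_{e_i}(\sigma,\sigma')\big)/\eta.$$

By Lemma 13, this mean is at most $\epsilon/2$ unless $e_i$ is forged. If no remaining edge is forged, Hoeffding's inequality bounds the probability of Equation 7 by $e^{-\epsilon^2\eta^2k/72}$.

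*Forgery has probability $o(1)$.* Fix $i\notin J\cup J'$ and the randomness of the named tests, leaving the cell random. Then $\sigma,\sigma'$ are functions of disjoint sets of cell points, neither containing $x_{2i-1}$ or $x_{2i}$. For a constant $L$, let $\Lambda_x$ contain each $a\in A_x$ such that

$$\Pr[\mathrm{Dec}_x(\sigma)=a\mid x_l=x]\ge1/L\quad\text{for some }l\in\{2i-1,2i\}.$$

These lists have size at most $2L$. Given $x_l=x$, let $p_a,p'_a$ be the probabilities that $\sigma,\sigma'$ decode to $a$ at $x$. By Lemma 11(a), they decode to the same label outside $\Lambda_x$ with probability at most

$$\sum_{a\in A_x\setminus\Lambda_x}\Big(p_ap'_a+o(1)\sqrt{p_ap'_a}\Big)\le1/L+o(1).$$

By Proposition 10, a forgery with both labels in their lists has probability $o(1)$. So $e_i$ is forged with probability at most $2/L+o(1)$. Since $L$ is arbitrary, this probability is $o(1)$.

A union bound over the constantly many advice pairs and tests, together with Equation 6, bounds the fraction of contexts in the statement by $\zeta/2+o(1)\le\zeta$. □

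## D THE CHANNEL AND ITS COVER

*Proof of Theorem 7.* Put $N=4/\delta_0$, $\zeta=\delta_0^2/(8Q)$, and $\epsilon_1=1$. For $j=1,\ldots,N$, take $\ell_j$ from Proposition 15 for $(\epsilon_j,\zeta)$, and set

$$\epsilon_{j+1}=\epsilon_j\delta_0/(4\ell_j).$$

Choose $k$ large enough for all $N$ applications, and so that $\ell_j^2/k\le\delta_0^2/32$ for every $j$. Contexts and answers are those of Appendix C.3, with one extra answer bit that can declare the answer invalid. Thus $B=\kappa k+1$ depends only on $\delta_0$ and $Q$.

Given a context and an answer, the channel draws a uniform scale $j\in[N]$. It draws $\ell_j$ slots, giving $v$ and $b$, and a uniform function $\chi:\{0,1\}^{\ell_j}\to[Q]$. The outcome is $(j,v,\chi,o)$, where $o=\chi(b)$ for a valid answer and $o$ is uniform for an invalid one. The law of $(j,v,\chi)$ does not depend on the strategy. Let $\bar p$ be the outcome law when every answer is invalid.

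*Size.* Each context has $O(1)$ possible outcomes, and

$$|\Xi|\le q^{m^2+2m2^K}|\Omega|^k\le q^{m^2+c_km}=n^{1+c_k/m+o(1)},$$

where $c_k$ depends only on $k$. Choose $m\ge2^{K+1}$ with $c_k/m<\beta$. For large $n$ the size bound holds, and enumeration constructs the channel and $\bar p$ in polynomial time.

*The honest strategy.* If $\Phi$ is satisfiable, answer according to $\sigma^\star$. These answers are valid, and $o=\chi(\sigma^\star(v))$ is determined by $(j,v,\chi)$. This proves (ii).

*Arbitrary strategies.* Suppose $\Phi$ has at most one satisfying assignment, and fix any strategy. At scale $j$, call a valid answer *far* if $\mathrm{err}_\xi(c,\sigma^\star)\ge\epsilon_j$, *near* if this error is below $\epsilon_{j+1}$, and *critical* otherwise. We change the outcome law in four steps, each costing at most $\delta_0/4$ in TV.

**Step 1.** Replace $o$ by a uniform symbol for critical answers. An answer is critical at no more than one scale, so the cost is at most $1/N=\delta_0/4$.

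**Step 2.** Replace $o$ by a uniform symbol for far answers. At a fixed scale, let $\mu_v(b')=\Pr[\text{far},\,b=b'\mid v]$. Applying Proposition 15 to $g(v)=\arg\max_{b'}\mu_v(b')$ gives

$$\mathbb E_v\max_{b'}\mu_v(b')=\Pr[\text{far},\ g(v)=b]\le2\zeta.$$

As in the leftover hash lemma (Impagliazzo et al., 1989), pairwise independence gives

$$\mathbb E_\chi\sum_{o\in[Q]}\Big(\mu_v(\chi^{-1}(o))-\frac{\|\mu_v\|_1}{Q}\Big)^2\le\|\mu_v\|_2^2\le\max_{b'}\mu_v(b').$$

By Cauchy–Schwarz, the cost is at most $\frac12\sqrt{2Q\zeta}=\delta_0/4$.

If $\Phi$ is unsatisfiable, every valid answer is far at every scale. The law is now $\bar p$, which proves (i). Assume from here that $\Phi$ is uniquely satisfiable.

**Step 3.** Replace $o$ by $\chi(\sigma^\star(v))$ for near answers. The cost at scale $j$ is at most $\ell_j\epsilon_{j+1}\le\delta_0/4$. Given $(j,v,\chi)$, the symbol is now honest with probability $\theta_j(v)=\Pr[\text{near}\mid j,v]$ and uniform otherwise.

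**Step 4.** Replace $\theta_j(v)$ by its mean $\theta_j$. Fix the scale and let $\varphi(v)$ be the sign of $\theta_j(v)-\theta_j$. The answer and the view are independent given the context, so

$$\mathbb E|\theta_j(v)-\theta_j|=\mathrm{Cov}\big(\Pr[\text{near}\mid\xi],\ \mathbb E[\varphi(v)\mid\xi]\big)\le\sqrt{\mathrm{Var}\,\mathbb E[\varphi(v)\mid\xi]}.$$

The variance equals $\mathrm{Cov}(\varphi(v),\varphi(v'))$ for two views drawn independently from one context. Their slot sequences are independent, so this is the average of the covariances conditional on both sequences. The sequences share a test with probability at most $\ell_j^2/k$. When they share none, averaging over the independent $\rho_i$ leaves bounded functions of disjoint sets of cell points. Their covariance is $o(1)$ by Lemma 11(b). The cost is therefore at most $\sqrt{\ell_j^2/k+o(1)}\le\delta_0/4$.

Let $p_j^\star$ and $\bar p_j$ be the laws $p^\star$ and $\bar p$ conditional on scale $j$. We have shown that every $p\in\mathcal K$ is within $\delta_0$ of

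$$\frac1N\sum_{j=1}^N\big(\theta_jp_j^\star+(1-\theta_j)\bar p_j\big)\qquad\text{for some }1\ge\theta_1\ge\cdots\ge\theta_N\ge0.$$

The weights are nonincreasing because the thresholds $\epsilon_{j+1}$ decrease. Rounding them down to multiples of $1/N$ costs at most $1/N$ and leaves $\binom{2N}{N}\le2^{8/\delta_0}$ possible sequences. The corresponding laws cover $\mathcal K$ at radius $2\delta_0$, which proves (iii). □
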